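\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dil}[1]{[\![#1]\!]}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SP}{\texttt{SP}}

\title{Accelerated SGD is Nearly Optimal for Least Squares,\\ Even Against Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Polyak method and its relatives keep little in memory, and the number of samples they need grows with the condition number $\kappa$. A method that stores a $d\times d$ matrix avoids this growth. We show that no better use of a small memory can avoid it, even when the memory is quantum. For least squares with Gaussian features and label noise of size $1/\kappa$, every streaming learner with $M$ qubits, where $d\le M\le d^2/\kappa^{O(\log\kappa)}$, needs $\Omega(d\sqrt{\kappa}/\log^4\kappa)$ samples to reach constant accuracy. In comparison, accelerated SGD needs $O(d\sqrt\kappa)$ samples and $O(d\log(d\kappa))$ classical bits, while ordinary least squares needs $2d+1$ samples. Our proof never conditions on the contents of the memory. It combines Gaussian integration by parts, a matrix concentration inequality and a binary search over time.
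\end{abstract}

\section{Introduction}

We study the stochastic least squares problem
\begin{equation}\label{eq:main}
w^*=\arg\min_{w\in\R^d} f(w):=\E[f_i(w)],\qquad f_i(w):=\tfrac12(a_i^\top w-b_i)^2 .
\end{equation}
The data points arrive one at a time and are independent, with
\begin{equation}\label{eq:data}
a_i\sim\cN(0,\Sigma),\qquad b_i=a_i^\top w^*+\nu\xi_i,\qquad \xi_i\sim\cN(0,1)\ \mbox{ independent of }a_i .
\end{equation}
Both $\Sigma$ and $w^*$ are unknown and satisfy
\begin{equation}\label{eq:class}
\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \norm{w^*}\le1 .
\end{equation}
The noise level $\nu>0$ is meant to be tiny, so that the model almost interpolates the data.

One would like a method for~\eqref{eq:main} that stores little and that adapts to the problem so well that ill-conditioning does not slow it down. The stochastic Polyak method (\SP)~\cite{ALIG,SPS} adapts through the loss values, using the update
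\[
w^{t+1}=w^t-\frac{f_t(w^t)}{\norm{\nabla f_t(w^t)}^2}\nabla f_t(w^t).
\]
Gower, Defazio and Rabbat~\cite{MOTAPS} interpret \SP{} as a subsampled Newton--Raphson method. They extend it beyond interpolation by recording one scalar per data point, and they count this small footprint as an advantage over methods that keep a table of gradients.

Despite this link to Newton's method, \SP{} is sensitive to conditioning. On~\eqref{eq:main} it is a relaxed Kaczmarz method, for which the standard bound is of order $d\kappa$ samples~\cite{SV}. Momentum lowers this to $d\sqrt\kappa$~\cite{Jain}. By contrast, ordinary least squares on $2d+1$ samples has mean squared error $\nu^2\tr(\Sigma^{-1})/d\le\nu^2\kappa$, but it stores order $d^2$ numbers. Sharan, Sidford and Valiant~\cite{SSV} conjectured that no method combines the two advantages: every method needs either quadratic memory or $d\cdot\mathrm{poly}(\kappa)$ samples.

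Quantum memory is a plausible way around such a trade-off. The entries of a $d\times d$ matrix fit into the amplitudes of $2\log_2d$ qubits, quantum linear solvers operate on encodings of this kind~\cite{HHL}, and there are streaming problems for which qubits save exponentially many bits~\cite{GKKRW,KPV}. Moreover, classical memory lower bounds typically condition on the successive states of the memory, which is not possible when reading the memory disturbs it. Our aim is to show that the trade-off holds nonetheless.

\subsection{Contributions}

\paragraph{A lower bound against nearly quadratic quantum memory.}
Theorem~\ref{thm:main} shows that, for $\nu=1/\mathrm{poly}(\kappa)$ and large $d$, a learner with $d^2/\kappa^{O(\log \kappa)}$ qubits needs $d\sqrt\kappa$ samples up to a factor $\log^4\kappa$. The learner sees each data point in full and has unlimited computing power. Accelerated SGD matches this bound with a nearly linear number of classical bits (Lemma~\ref{lem:upper}). Thus, over this whole range, neither more memory nor quantum memory gains more than a polylogarithmic factor in $\kappa$.

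\paragraph{A general theory that needs no transcript.}
Theorem~\ref{thm:general} concerns any process that reads a Gaussian matrix over $T$ rounds, seeing a noisy fraction of it in each round. It says that the output has almost no correlation with the Chebyshev polynomials of degree much larger than $T$ applied to a given vector. The memory enters the proof through a single inequality (Lemma~\ref{lem:causal}), which involves one state at one moment.

\paragraph{What is not proved.}
The conjecture in~\cite{SSV} is stated for classical memory. Our result goes beyond it by allowing quantum memory and by identifying the exponent $1/2$. It falls short of it in two ways. First, the conjecture has the memory threshold $\Omega(d^2)$ for all $\kappa\le\mathrm{poly}(d)$. Our threshold is smaller by a factor $\kappa^{O(\log\kappa)}$, which confines us to $\kappa\le\exp(O(\sqrt{\log d}))$. Second, the conjecture has $\nu=0$, whereas we need $\nu>0$.

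\subsection{Related Work}

Raz~\cite{Raz} proved that learning parities takes quadratic memory or exponentially many samples. For regression with $\Sigma=I$ and essentially no noise, Sharan, Sidford and Valiant~\cite{SSV} proved that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples for small error $\epsilon$. For exact labels this was recently improved to $\Omega(d\log(1/\epsilon))$~\cite{OAI}. These are the closest results to ours. They concern accuracy rather than conditioning, and classical memory. There are also memory lower bounds for regression on adversarial streams~\cite{DKS}, and for nonsmooth convex optimization with a first order oracle~\cite{MSSV,MNS}.

Less is known about quantum memory. Liu, Raz and Zhan~\cite{LRZ} showed that learning a parity on $d$ bits requires $\Omega(d^2)$ classical bits, or $\Omega(d)$ qubits, or exponentially many samples. There the quantum memory is smaller than one data point. Here it can hold $d^{1-o(1)}$ data points. We do not know of an earlier lower bound on the sample complexity of regression for quantum memory of this size.

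The $\sqrt\kappa$ barrier for gradient oracles, and its link to Chebyshev polynomials, go back to Nemirovski and Yudin~\cite{NY}. For randomized matrix-vector algorithms see~\cite{BHSW,DEM}, and for stochastic first order methods on least squares see~\cite{VF}. We take from~\cite{BHSW} the use of a Wishart matrix as the hard instance.

Two further ideas in our proof have precedents. Lemma~\ref{lem:causal} is a Gaussian form of Nayak's bound for quantum random access codes~\cite{Nayak}, and deriving such bounds from matrix inequalities follows~\cite{BRW}. The binary search in Section~\ref{sec:general} is the device that gives the induction principle algebraic proofs of logarithmic degree~\cite{BP}.

\section{Learners with Bounded Memory}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{X}_{L^p}:=(\E\norm{X}^p)^{1/p}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

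\subsection{The streaming viewpoint}

\begin{definition}[Learner]\label{def:learner}
A \emph{learner with $M$ qubits and $N$ samples} holds a density matrix of dimension $2^M$. For $i=1,\ldots,N$ it applies a quantum channel to this state. The channel may depend in any measurable way on $i$ and $(a_i,b_i)$. The learner then measures the state and outputs the outcome $\hat w\in\R^d$. All steps may depend on a random seed that is independent of the data and is not counted as memory.

The learner \emph{solves the $(\kappa,\nu)$ problem} if $\norm{\hat w-w^*}\le1/10$ with probability at least $2/3$, for every $\Sigma$ and $w^*$ satisfying~\eqref{eq:class}.
\end{definition}

Classical bits count as qubits, so this covers classical and hybrid learners. The following is our main result, proved in Section~\ref{sec:ls}.

\begin{theorem}[Lower bound]\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $\kappa\ge3$, $0<\nu\le1$ and $L:=\log(\kappa/\nu)$. If a learner with $M$ qubits and $N$ samples solves the $(\kappa,\nu)$ problem and
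\begin{equation}\label{eq:mem}
M+d\le d^2\exp(-CL^2),
\end{equation}
then
\begin{equation}\label{eq:lower}
N+d\ \ge\ \frac{c\,d\sqrt\kappa}{L^4}.
\end{equation}
\end{theorem}

\begin{corollary}[Subquadratic memory]
Fix $\delta\in(0,1)$. Let $\kappa=\exp(c\sqrt{\delta\log d})$ and $\nu=1/\kappa$. As $d\to\infty$, learners with $d^{2-\delta}$ qubits need $d\kappa^{1/2-o(1)}$ samples to solve the $(\kappa,\nu)$ problem. In particular $d\cdot\mathrm{polylog}(d)$ samples are not enough, although $2d+1$ are enough without a memory bound.
\end{corollary}
\begin{proof}
Here $L^2=4c^2\delta\log d$, so~\eqref{eq:mem} holds for small $c$ and large $d$.
\end{proof}

\begin{corollary}[No strong convexity]
Let $0<\epsilon\le1/600$, $0<\nu\le 1$ and $L=\log(1/(200\epsilon\nu))$, and let~\eqref{eq:mem} hold. If a learner achieves $f(\hat w)-f(w^*)\le\epsilon$ with probability $2/3$ whenever $\Sigma\preceq I$ and $\norm{w^*}\le1$, then $N+d\ge cd/(\sqrt\epsilon L^4)$.
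\end{corollary}
\begin{proof}
Take $\kappa=1/(200\epsilon)$. Under~\eqref{eq:class} we have $\norm{\hat w-w^*}^2\le2\kappa(f(\hat w)-f(w^*))\le1/100$.
\end{proof}

\begin{remark}[Targets, tables and batches]
The learner may know the optimal value $f(w^*)=\nu^2/2$, which is the target used in~\cite{MOTAPS}. It may record past loss values, provided their bits are counted in $M$. Furthermore, the proof uses the memory bound only between batches of $\Theta(d)$ samples. Within a batch the memory can be unlimited.
\end{remark}

\subsection{The SGD viewpoint}

The bound~\eqref{eq:lower} is attained by the accelerated method of Jain et al.~\cite{Jain}. Algorithm~\ref{alg:asgd} is a version of it with rounding. The method and the idea of its analysis are theirs. We include it so that the upper and lower bounds hold in the same model.

\begin{algorithm}[H]
\caption{Accelerated SGD with rounding}\label{alg:asgd}
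\begin{algorithmic}[1]
\State {\bf Parameters:} $D=d+2$, $\;\theta=1/(D\sqrt\kappa)$, $\;\gamma=1/(40D\kappa^{1/4})$, $\;N=\lceil8/\theta\rceil$
\State {\bf Initialize:} $w=z=0$
\For{$i=1,\ldots,N$}
\State $x=(w+\theta z)/(1+\theta)$ and $g=\nabla f_i(x)$
\State $w\gets x-g/D$ and $z\gets(1-\theta)z+\theta x-\kappa\theta g$
\State Round each entry of $w$ and $z$ to an adjacent multiple of $\gamma$, independently and without bias
\State Stop if $\max\{\norm w,\norm z\}>1+\sqrt{60N\kappa}$
\EndFor
\State {\bf Output:} $w$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Upper bound]\label{lem:upper}
If $\nu\le1/(40\kappa^{1/4})$, then Algorithm~\ref{alg:asgd} solves the $(\kappa,\nu)$ problem with $O(d\sqrt\kappa)$ samples and $O(d\log(d\kappa))$ classical bits.
\end{lemma}

Proofs that do not follow their statements are in Appendix~\ref{sec:missing}.

\section{Protocols that Read a Gaussian Matrix}\label{sec:protocol}

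We will reduce learning to a cleaner model, in which a batch of samples is replaced by a noisy view of a random matrix.

\subsection{The polynomial viewpoint}

Call a $d\times d$ random matrix \emph{standard} if its entries are independent $\cN(0,1/d)$ variables. Let $n:=\lfloor\alpha_0d\rfloor$, where $\alpha_0\in(0,1)$ is a universal constant fixed in Lemma~\ref{lem:decay}.

\begin{definition}[Protocol]\label{def:protocol}
Let $P_1,\ldots,P_T$ be fixed orthogonal projections of rank $n$ in $\R^d$, let $\tau\in(0,1]$, and let $W,\Xi_1,\ldots,\Xi_T$ be independent standard matrices. A \emph{protocol} holds $M$ qubits. In round $t$ it applies a channel that depends measurably on the \emph{view} $P_t(W+\tau\Xi_t)$. After round $T$ it measures its state and outputs $y\in\R^{2d}$ with $\norm y\le1$.
\end{definition}

For a $d\times d$ matrix $X$ let
$\dil{X}:=\left[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right]$. Set $H:=\dil W$ and define the Chebyshev polynomials of $H$ by
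\begin{equation}\label{eq:cheb}
U_{-1}=0,\qquad U_0=I,\qquad U_{j+1}=HU_j-U_{j-1}.
\end{equation}
Fix a unit vector $v\in\R^{2d}$. The \emph{value} of a random matrix $X$ is
\[
\val(X):=\E[y^\top Xv].
\]
Our goal is to show that $\val(U_\ell)$ is small when $\ell$ is much larger than $T$. In this section and in Appendix~\ref{sec:aux}, $B$ is a number such that
\begin{equation}\label{eq:B}
B\ge\max\{\ell,\,T,\,1/\tau,\,C_0\}\qquad\mbox{and}\qquad M\ge d\ge B^{C_0},
\end{equation}
where $C_0$ is a large universal constant. We write
\[
X\approx Y\qquad\mbox{if}\qquad|\val(X)-\val(Y)|\le\exp(C\log^2B)\,\frac{\sqrt M}{d}.
\]

\subsection{The time stamp viewpoint}

Think of $U_\ell v$ as the result of $\ell$ successive multiplications by $H$. We want to ask in which round the protocol carried out a given multiplication. To give this question a meaning, we split the noise into $r:=\lceil\log_2T\rceil+3$ \emph{levels}. That is, we write
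\begin{equation}\label{eq:letters}
\tau\Xi_t=\tau_0\sum_{i=1}^rZ_{t,i},\qquad\tau_0:=\frac{\tau}{\sqrt r},\qquad\Gamma_{t,i}:=\frac{1}{\tau_0}\dil{P_tZ_{t,i}},
\end{equation}
where the $Z_{t,i}$ are independent standard matrices. We call $\Gamma_{t,i}$ a \emph{stamp} with time $t$ and level $i$. A \emph{word} is a product
\[
U_{j_k}\Gamma_{t_k,i_k}\cdots U_{j_1}\Gamma_{t_1,i_1}U_{j_0},\qquad k+j_0+\cdots+j_k=\ell,
\]
whose stamps have distinct levels. Its $\ell$ \emph{positions} are numbered from the right. A stamp occupies one position and a \emph{block} $U_j$ occupies $j$ positions.

Words obey three rules. The first says that any position can be stamped, provided we sum over the time.

\begin{lemma}[Insertion]\label{lem:insert}
Let $XU_{a+b+1}Y$ be a word in which $U_{a+b+1}$ is a block, with $a,b\ge0$. If the word does not use level $i$, then
\[
XU_{a+b+1}Y\ \approx\ \sum_{t=1}^TXU_a\Gamma_{t,i}U_bY .
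\]
\end{lemma}

The second says that a later multiplication cannot carry an earlier time. This is the only place where the memory is used.

\begin{lemma}[Causality]\label{lem:causal}
Let $t<t'$. Let $X,F,Y$ be matrices that are functions of $W$ and of the noise matrices other than $Z_{t,i}$ and $Z_{t',i'}$. Then
\[
|\val(X\,\Gamma_{t,i}\,F\,\Gamma_{t',i'}\,Y)|\ \le\ \frac{2\sqrt M}{\tau_0^2\,d}\ \E\big[\norm X\norm F\norm Y\big].
\]
\end{lemma}
\begin{proof}
Condition on $W$ and on all noise matrices except $Z_{t,i}$ and $\omega:=Z_{t',i'}$, so that $X,F,Y$ are fixed. Let $g=(g_k)$ be the standard Gaussian vector of the entries of $\sqrt d\,Z_{t,i}$. The state $\rho(g)$ after round $t$ depends only on $g$. The remaining rounds and the final measurement together form a positive operator valued measure $\Pi_\omega(\mathrm dy)$ that depends only on $\omega$.

Define the Hermitian matrices $O_p(\omega):=\int(X^\top y)_p\,\Pi_\omega(\mathrm dy)$. For real $\phi$ we have $(\int\phi\,\mathrm d\Pi_\omega)^2\preceq\int\phi^2\,\mathrm d\Pi_\omega$, and thus $\sum_pO_p(\omega)^2\preceq\norm X^2I$.

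The vector $z:=F\Gamma_{t',i'}Yv$ is linear in $\omega$. For fixed vectors $x,x'$ the variance of $x^\top\Gamma_{t',i'}x'$ is at most $\norm x^2\norm{x'}^2/(\tau_0^2d)$. Hence $\E[zz^\top]\preceq\lambda I$ with $\lambda:=\norm F^2\norm Y^2/(\tau_0^2d)$. Let $O_{pq}:=\E_\omega[z_qO_p(\omega)]$. For every vector $\psi$, Bessel's inequality gives $\sum_q\norm{O_{pq}\psi}^2\le\lambda\,\E_\omega\norm{O_p(\omega)\psi}^2$. Summing over $p$ yields
\[
\sum_{p,q}O_{pq}^2\preceq\lambda\norm X^2I .
\]
Since $\Gamma_{t,i}$ is linear in $g$, we can write $\sum_{p,q}(\Gamma_{t,i})_{pq}O_{pq}=\sum_kg_kK_k$ with fixed Hermitian matrices $K_k$. The map $g\mapsto\Gamma_{t,i}$ satisfies $\norm{\Gamma_{t,i}}_F^2\le2\norm g^2/(\tau_0^2d)$, and the $K_k$ are obtained by applying its transpose to the $O_{pq}$. Therefore
\[
\sum_kK_k^2\ \preceq\ \frac{2}{\tau_0^2d}\sum_{p,q}O_{pq}^2\ \preceq\ \frac{2\norm X^2\norm F^2\norm Y^2}{\tau_0^4d^2}\,I .
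\]
The conditional value equals $\E_g\tr\big(\rho(g)\sum_kg_kK_k\big)$, which is at most $\E_g\lambda_{\max}(\sum_kg_kK_k)$. The matrices have dimension $2^M$, so the inequality~\eqref{eq:tropp} for matrix Gaussian series bounds this by $2\sqrt M\norm X\norm F\norm Y/(\tau_0^2d)$. Replacing $X$ by $-X$ gives the other sign. It remains to average over the conditioning.
\end{proof}

The third says that one round cannot account for many consecutive multiplications, because it sees only a small fraction of $W$.

\begin{lemma}[Locality]\label{lem:local}
Let $X\Gamma_{t,i'}U_s\Gamma_{t,i''}Y$ be a word that leaves some level unused. Then
\[
|\val(X\Gamma_{t,i'}U_s\Gamma_{t,i''}Y)|\le\exp(C\log^2B)\Big(2^{-s}+\frac{\sqrt M}{d}\Big).
\]
\end{lemma}

\section{Complexity Theory}

\subsection{General Complexity Theory}\label{sec:general}

If we stamped $T+1$ well separated positions, their times could not be strictly increasing, and one of Lemmas~\ref{lem:causal} and~\ref{lem:local} would apply. But every stamp multiplies the errors by a power of $B$, so this would cost a factor exponential in $T$. A binary search finds an offending pair with only $O(\log T)$ stamps.

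\begin{theorem}[Degree bound]\label{thm:general}
Let~\eqref{eq:B} hold, and let $s\ge1$ be an integer with $\ell>(s+1)T$. Then every protocol satisfies
\begin{equation}\label{eq:general}
\big|\E[y^\top U_\ell v]\big|\le\exp(C\log^2B)\Big(2^{-s}+\frac{\sqrt M}{d}\Big).
\end{equation}
\end{theorem}
\begin{proof}
For $j=0,\ldots,T$ call position $1+j(s+1)$ the $j$th \emph{checkpoint}. When it carries a stamp, denote the time of that stamp by $t_j$. We build a tree of words with root $U_\ell$. The $T$ children of a word are obtained by stamping one further checkpoint, using the lowest unused level and each possible time. By Lemma~\ref{lem:insert}, each internal word is $\approx$ the sum of its children.

First stamp checkpoints $0$ and $T$. All times lie in $\{1,\ldots,T\}$, so $t_T-t_0<T$. From here on, each word comes with a pair $j<k$ of stamped checkpoints that have no stamp between them and satisfy
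\begin{equation}\label{eq:invariant}
t_k-t_j<k-j .
\end{equation}
If $k>j+1$, stamp checkpoint $m=\lfloor(j+k)/2\rfloor$. In each child, at least one of the pairs $(j,m)$ and $(m,k)$ satisfies~\eqref{eq:invariant}, and we continue with that pair. After at most $\lceil\log_2T\rceil$ such steps we have $k=j+1$, and the word is a leaf.

A leaf has at most $r-1$ stamps and contains a factor $\Gamma_{t_{j+1},i'}U_s\Gamma_{t_j,i''}$ with $t_{j+1}\le t_j$. If the two times are equal, Lemma~\ref{lem:local} applies. Otherwise Lemma~\ref{lem:causal} applies, and the norms in it are controlled by~\eqref{eq:holder}. In both cases the value of the leaf obeys a bound of the form~\eqref{eq:general}. The tree has at most $rT^r\le\exp(C\log^2B)$ nodes. Adding the values of the leaves and the errors at the internal nodes gives~\eqref{eq:general}.
\end{proof}

\subsection{Complexity of Least Squares}\label{sec:ls}

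We now specialize Theorem~\ref{thm:general} to~\eqref{eq:main}. Take a learner as in Theorem~\ref{thm:main}. We may assume that $\kappa$ exceeds any fixed constant, since otherwise~\eqref{eq:lower} holds trivially for small $c$. Note that~\eqref{eq:mem} implies $d\ge\exp(CL^2)$.

Our hard instance is random. With $W$ standard and $\sigma^2:=10/\kappa$, it has
\begin{equation}\label{eq:hard}
\Sigma=W^\top W+\sigma^2I,\qquad w^*\sim\cN(0,I/d)\mbox{ independent of }W,\qquad\mbox{noise level }\nu_0:=\nu/\kappa^2 .
\end{equation}
Rescaling and restarting the given learner makes it very accurate on this instance.

\begin{lemma}[Restarts]\label{lem:boost}
There is a learner with $M'$ qubits and $Tn$ samples, where
\[
d\le M'\le M+Cd\log\kappa\qquad\mbox{and}\qquad T\le C\,\frac{N+d}{d}\log^2\kappa,
\]
whose output on~\eqref{eq:hard} satisfies $\norm{\hat w}\le2$ and $\E\norm{\hat w-w^*}^2\le C\kappa^{-4}$.
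\end{lemma}

The next lemma turns this learner into a protocol. It also expresses that the learner has access to $w^*$ only through the labels, so that on average it cannot tell $w^*$ from $\Sigma u$ for a certain vector $u$ that is independent of $W$.

\begin{lemma}[Reduction]\label{lem:reduce}
Let $\tau=\sigma/5$. The $T$ batches of $n$ samples can be generated from $W,\Xi_1,\ldots,\Xi_T$ and an independent seed, in such a way that the following hold.
\begin{enumerate}
\item The seed determines projections $P_t$ of rank $n$ and an event $\mathcal B$ of probability at most $Te^{-d/2}$. Outside $\mathcal B$, batch $t$ is a function of the seed and of $P_t(W+\tau\Xi_t)$.
\item The seed determines a vector $u\in\R^d$, independent of $\mathcal B$, with $\E\norm u^2\le2T/(\sigma\nu_0)^2$. For every matrix $F(W)$ with polynomial entries,
\begin{equation}\label{eq:source}
\E[\hat w^\top F(W)w^*]=\E[\hat w^\top F(W)\Sigma u].
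\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that~\eqref{eq:lower} fails. Then Lemma~\ref{lem:boost} gives $T\le Cc\sqrt\kappa/L^2$. For $x\in\R^d$ write $\bar x:=(0,x)\in\R^{2d}$, and let $\bar w:=(0,\hat w)$. Set $K:=\lfloor1/\sigma\rfloor-1$.

\emph{Step 1: the output has low degree.} Let $s=\lceil C_1L^2\rceil$ with $C_1$ a large constant. If $c$ is small enough in terms of $C_1$, then $2K>(s+1)T$. Condition on the learner's own seed and on a seed from Lemma~\ref{lem:reduce} outside $\mathcal B$. The learner is then a protocol with output $y=\bar w/2$, and $u$ is a fixed vector. We apply Theorem~\ref{thm:general} with $B=\kappa$ and $v=\bar u/\norm u$. On $\mathcal B$ we use $\E\norm{U_\ell}\le C\kappa$ from Lemma~\ref{lem:moments}. Since $\E\norm u\le\kappa^3/\nu\le e^{3L}$, we obtain for $\ell\in\{2K,2K+2\}$ that
\begin{equation}\label{eq:step1}
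\big|\E[\bar w^\top U_\ell\bar u]\big|\le2e^{3L}\left(e^{C\log^2\kappa}\Big(2^{-s}+\frac{\sqrt{M'}}{d}\Big)+C\kappa Te^{-d/2}\right)\le\frac1{100}.
\end{equation}
The last inequality holds once $C_1$ and the constant in~\eqref{eq:mem} are large enough.

\emph{Step 2: a test polynomial.} Define $\varphi>0$ by $2\sinh\varphi=\sigma$, and let
\[
\beta_j:=(-1)^j\,\frac{\cosh((2j+1)\varphi)}{\cosh\varphi},\qquad p(H):=\sum_{j=0}^K\beta_jU_{2j}.
\]
Then $\beta_0=1$, $\beta_1=-(1+\sigma^2)$ and $\beta_{j+1}+(2+\sigma^2)\beta_j+\beta_{j-1}=0$. Also $|\beta_j|\le e^{2j\varphi}\le e^{j\sigma}\le e$ for $j\le K+1$. From~\eqref{eq:cheb} we have $H^2U_0=U_2+U_0$, and $H^2U_{2j}=U_{2j+2}+2U_{2j}+U_{2j-2}$ for $j\ge1$. Collecting coefficients gives
\[
p(H)(H^2+\sigma^2I)=\beta_KU_{2K+2}-\beta_{K+1}U_{2K}.
\]
Since $(H^2+\sigma^2I)\bar u=(0,\Sigma u)$, it follows from~\eqref{eq:source} and~\eqref{eq:step1} that
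\begin{equation}\label{eq:step2}
\big|\E[\bar w^\top p(H)\bar w^*]\big|=\big|\E[\bar w^\top(\beta_KU_{2K+2}-\beta_{K+1}U_{2K})\bar u]\big|\le\frac{2e}{100}.
\end{equation}

\emph{Step 3: an accurate output passes the test.} The vector $w^*$ is isotropic and independent of $W$. By the trace estimate~\eqref{eq:trace},
\[
\E[(\bar w^*)^\top p(H)\bar w^*]=\sum_{j=0}^K\beta_j\,\frac{\E\tr U_{2j}}{2d}\ \ge\ 1-\frac{\kappa^C}{\sqrt d}.
\]
Lemma~\ref{lem:moments} gives $\norm{p(H)}_{L^2}\le CK^2\le C\kappa$. Hence, by Cauchy--Schwarz and Lemma~\ref{lem:boost},
\[
\big|\E[(\bar w-\bar w^*)^\top p(H)\bar w^*]\big|\le\norm{\hat w-w^*}_{L^2}\norm{p(H)}_{L^2}\norm{w^*}_{L^2}\le C/\kappa .
\]
Thus $\E[\bar w^\top p(H)\bar w^*]\ge1/2$, which contradicts~\eqref{eq:step2}.
\end{proof}

\appendix
\part*{Appendix}

Appendix~\ref{sec:aux} collects estimates on Gaussian matrices, none of which involves the memory. Appendix~\ref{sec:missing} uses them to prove the remaining lemmas of the main text.

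\section{Auxiliary Lemmas}\label{sec:aux}

We rely on three published facts. Let $g$ be a standard Gaussian vector.
\begin{itemize}
\item \emph{Singular values}~\cite[Theorem II.13]{DS}. Let $G$ be a $k\times d$ matrix of independent $\cN(0,1)$ entries with $k\le d$, and let $x\ge0$. Each of the events $s_{\max}(G)>\sqrt d+\sqrt k+x$ and $s_{\min}(G)<\sqrt d-\sqrt k-x$ has probability at most $e^{-x^2/2}$.
\item \emph{Gaussian Poincar\'e inequality.} For a polynomial $\phi$ we have $\operatorname{Var}\phi(g)\le\E\norm{\nabla\phi(g)}^2$.
\item \emph{Matrix Gaussian series}~\cite[Theorem 4.6.1]{Tropp}. For fixed Hermitian matrices $K_k$ of dimension $m$,
\begin{equation}\label{eq:tropp}
\E\,\lambda_{\max}\Big(\sum_kg_kK_k\Big)\le\Big(2\log m\ \Big\|\sum_kK_k^2\Big\|\Big)^{1/2}.
\end{equation}
\end{itemize}

\subsection{Moments}

\begin{lemma}\label{lem:moments}
For $j,p\le B$ we have $\norm{U_j}_{L^p}\le C(j+1)$ and $\norm{\Gamma_{t,i}}_{L^p}\le C/\tau_0\le B^2$.
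\end{lemma}
\begin{proof}
The scalar polynomial defined by~\eqref{eq:cheb} is at most $j+1$ in absolute value on $[-2,2]$, and at most $(j+1)e^{j\phi}$ at $\pm2\cosh\phi$ for $\phi\ge0$. Let $x:=\sqrt d\,(\norm W-2)_+$, which has a Gaussian tail. Since $2\cosh\phi-2\ge\phi^2$, we get $\norm{U_j}\le(j+1)\exp(jd^{-1/4}\sqrt x)$. By~\eqref{eq:B} we have $pj\le d^{1/4}$, so $\E\norm{U_j}^p\le(j+1)^p\,\E e^{\sqrt x}\le C(j+1)^p$. The second claim follows from the same tail bound.
\end{proof}

\begin{lemma}\label{lem:decay}
There is a universal $\alpha_0\in(0,1)$ such that the following holds. Let $P$ be a projection of rank $n=\lfloor\alpha_0d\rfloor$, let $\alpha=n/d$ and $J=\diag(P,\alpha I)$, and define
\[
V_{-1}=0,\qquad V_0=I,\qquad V_{j+1}=\dil{PW}V_j-JV_{j-1}.
\]
Then $\norm{V_j}_{L^p}\le C2^{-j}$ for all $j,p\le B$.
\end{lemma}
\begin{proof}
Let $A=PW$ and $\vartheta:=\max\{1,\norm A,\norm{AA^\top-P}/\sqrt\alpha\}$. The nonzero singular values of $A$ lie within $\sqrt\alpha(1+x/\sqrt n)$ of $1$, except with probability $2e^{-x^2/2}$. Hence $\norm\vartheta_{L^q}\le C_2$ for all $q\le n$, where $C_2$ does not depend on $\alpha$. Choose $\alpha_0$ so that $2C_2\sqrt{\alpha_0}\le1/4$.

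For a unit vector $e$ write $V_je=(x_j,z_j)$. The recurrence reads $x_{j+1}=Az_j-Px_{j-1}$ and $z_{j+1}=A^\top x_j-\alpha z_{j-1}$. Substituting the second equation into the first gives
\[
x_{j+2}=(AA^\top-P)x_j-\alpha Az_{j-1}.
\]
Therefore $\eta_j:=\norm{x_j}+\sqrt\alpha\norm{z_{j-1}}$ satisfies $\eta_{j+2}\le2\vartheta\sqrt\alpha\,\eta_j$. As $\eta_0,\eta_1\le2\vartheta$, we get $\eta_j\le2\vartheta(2\vartheta\sqrt\alpha)^{\lfloor j/2\rfloor}$, uniformly in $e$. Finally $\norm{V_je}\le\eta_j+\eta_{j+1}/\sqrt\alpha$. The claim follows by taking $L^p$ norms, because $p(j+2)\le n$ and $\alpha\ge\alpha_0/2$.
\end{proof}

Suppose that each of $X_1,\ldots,X_k$ is a stamp, a projection, or one of $U_j,V_j$ with $j\le B$, and that $k\le10r$. Since $r\le C\log B$, H\"older's inequality and the two lemmas above give
\begin{equation}\label{eq:holder}
\Big(\E\prod_{j=1}^k\norm{X_j}^2\Big)^{1/2}\le\exp(C\log^2B).
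\end{equation}

\subsection{Integration by Parts}

Let $S$ be a fixed orthogonal projection in $\R^d$. Let $E_{pq}:=Se_pe_q^\top$, and let $\partial_{pq}$ be the derivative with respect to $W$ in the direction $E_{pq}$. Induction on~\eqref{eq:cheb} shows that
\begin{equation}\label{eq:deriv}
\partial_{pq}U_j=\sum_{a+b=j-1}U_a\dil{E_{pq}}U_b,
\end{equation}
where $a,b\ge0$. For a matrix $X$ with $d\times d$ blocks $X_{11},X_{12},X_{21},X_{22}$, define its \emph{contraction}
\begin{equation}\label{eq:contr}
\cC_S(X):=\frac1d\sum_{p,q}\dil{E_{pq}}X\dil{E_{pq}}
=\frac1d\begin{bmatrix}\tr(X_{22})\,S&SX_{21}^\top\\X_{12}^\top S&\tr(SX_{11})\,I\end{bmatrix}.
\end{equation}
The off-diagonal part of $\cC_S(X)$ has norm at most $\norm X/d$. Also $\cC_S(I)=\diag(S,\frac{\tr S}{d}I)$.

\begin{lemma}[Contractions]\label{lem:contr}
For $1\le j\le B$ we have
\begin{equation}\label{eq:trace}
\frac{|\E\tr U_j|}{2d}\le\frac{B^C}{\sqrt d}\qquad\mbox{and}\qquad\norm{\cC_S(U_j)}_{L^2}\le\frac{B^C}{\sqrt d}.
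\end{equation}
If $\Gamma$ is a stamp that is independent of $(X,Y)$, then
\begin{equation}\label{eq:cross}
\norm{\cC_S(X\Gamma Y)}_{L^2}\le\frac{C}{\tau_0d}\big(\E\norm X^2\norm Y^2\big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $q_j:=\tr(U_j)/(2d)$ and $\mu_j:=\E q_j$. The matrices $WW^\top$ and $W^\top W$ have the same spectrum, so both diagonal blocks of $U_j$ have trace $dq_j$. For a fixed matrix $R$ with $\norm R\le1$, formula~\eqref{eq:deriv} shows that the gradient of $\tr(RU_j)/d$ in $W$ has Frobenius norm at most $2\sum_{a+b=j-1}\norm{U_a}\norm{U_b}$. The Poincar\'e inequality and Lemma~\ref{lem:moments} then give
\begin{equation}\label{eq:var}
\operatorname{Var}\big(\tr(RU_j)/d\big)\le CB^6/d .
\end{equation}
Gaussian integration by parts and~\eqref{eq:deriv} give $\E\tr(HU_j)=\sum_{a+b=j-1}\E\tr(\cC_I(U_a)U_b)$. By~\eqref{eq:cheb}, \eqref{eq:contr} and~\eqref{eq:var}, this becomes
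\[
\mu_{j+1}+\mu_{j-1}=\sum_{a+b=j-1}\mu_a\mu_b+\epsilon_j,\qquad|\epsilon_j|\le\epsilon:=CB^7/d .
\]
We have $\mu_0=1$ and $\mu_1=0$, and the case $j=1$ gives $|\mu_2|\le\epsilon$. For $j\ge2$ the relation reads $\mu_{j+1}=\mu_{j-1}+\sum\mu_a\mu_b+\epsilon_j$, where the sum is now restricted to $a,b\ge1$. Since $B^3\epsilon\le1$, induction gives $|\mu_j|\le j\epsilon$ for $1\le j\le B$. This proves the first bound in~\eqref{eq:trace}.

The law of $W$ is invariant under left multiplication by orthogonal matrices, so $\E(U_j)_{11}=\mu_jI$. Thus the two normalized traces in $\cC_S(U_j)$ have means of size at most $|\mu_j|$, and~\eqref{eq:var} bounds their variances. This proves the second bound.

For~\eqref{eq:cross}, condition on $(X,Y)$. Then $\tr(RX\Gamma Y)$ is a centered Gaussian with variance at most $2\norm{YRX}_F^2/(\tau_0^2d)\le4\norm X^2\norm Y^2/\tau_0^2$. Now use~\eqref{eq:contr}.
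\end{proof}

\begin{lemma}[Exchanging $H$ for stamps]\label{lem:ibp}
Let $Q=\diag(S,I)$ and let $i$ be a level. Let $X$ and $Y$ be matrices whose entries are polynomials in $W$ and in the noise matrices of levels other than $i$. Then
\begin{equation}\label{eq:ibp}
\val\Big(XQ\Big(H-\sum_{t=1}^T\Gamma_{t,i}\Big)QY\Big)=\frac1d\sum_{p,q}\val\Big((\partial_{pq}X)\dil{E_{pq}}Y+X\dil{E_{pq}}(\partial_{pq}Y)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde y$ be the conditional mean of $y$ given all the Gaussian matrices. It is a bounded measurable function of the views. For $\epsilon\in\R$ consider the shift
\[
W\mapsto W+\epsilon E_{pq},\qquad Z_{t,i}\mapsto Z_{t,i}-\epsilon P_tE_{pq}/\tau_0\quad\mbox{for all }t .
\]
It leaves every view unchanged, and hence also $\tilde y$. We differentiate the expectation of the shifted variable $\tilde y^\top X\dil{E_{pq}}Yv$ at $\epsilon=0$ in two ways: directly, and after moving the shift onto the Gaussian density. With $\Delta:=W-\sum_tP_tZ_{t,i}/\tau_0$, this gives
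\[
\E\big[\tilde y^\top\partial_{pq}\big(X\dil{E_{pq}}Y\big)v\big]=d\;\E\big[\tr(\Delta^\top E_{pq})\;\tilde y^\top X\dil{E_{pq}}Yv\big].
\]
No smoothness of $\tilde y$ is needed. Now sum over $p$ and $q$, and use $\sum_{p,q}\tr(\Delta^\top E_{pq})E_{pq}=S\Delta$ together with $\dil{S\Delta}=Q(H-\sum_t\Gamma_{t,i})Q$.
\end{proof}

\section{Missing Proofs}\label{sec:missing}

\subsection{Proof of Lemma~\ref{lem:upper}}

Ignore the stopping rule for now, and shift coordinates so that $w^*=0$. Write $\norm x_A^2=x^\top Ax$ and let $\Phi:=\norm w^2+\kappa^{-1}\norm z^2_{\Sigma^{-1}}$. Initially $\Phi\le2$. For $a\sim\cN(0,\Sigma)$ we have $\E[\norm a^2aa^\top]\preceq D\Sigma$ and $\E[\norm a^2_{\Sigma^{-1}}aa^\top]=D\Sigma$.

Let $\tilde z=(1-\theta)z+\theta x$, so that $\theta\tilde z=x-(1-\theta)w$. Let $w^+,z^+$ be the next iterates before rounding. Conditionally on the past, and using $\kappa\theta^2=1/D^2$,
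\begin{align*}
\E\norm{w^+}^2&\le\norm x^2-\norm x_\Sigma^2/D+\nu^2/D,\\
\kappa^{-1}\E\norm{z^+}^2_{\Sigma^{-1}}&\le\kappa^{-1}\norm{\tilde z}^2_{\Sigma^{-1}}-2\theta\tilde z^\top x+\norm x_\Sigma^2/D+\nu^2/D .
\end{align*}
By convexity, $\kappa^{-1}\norm{\tilde z}^2_{\Sigma^{-1}}\le(1-\theta)\kappa^{-1}\norm z^2_{\Sigma^{-1}}+\theta\norm x^2$. Moreover $-2\theta\tilde z^\top x\le(1-\theta)\norm w^2-(1+\theta)\norm x^2$. Adding these inequalities gives $\E\Phi^+\le(1-\theta)\Phi+2\nu^2/D$. Rounding adds at most $d\gamma^2/2$. After $i$ steps we therefore have
\[
\E\Phi\le2e^{-\theta i}+\frac{2\nu^2/D+d\gamma^2/2}{\theta}\le2e^{-\theta i}+\frac3{1600}.
\]
By Markov's inequality, the final error exceeds $1/10$ with probability at most $0.26$. The stopping rule can trigger only if $\Phi>60N$ at some step, which has probability at most $0.05$. The total failure probability is thus below $1/3$. Every stored entry is a multiple of $\gamma$ of size at most $1+\sqrt{60N\kappa}$, so it takes $O(\log(d\kappa))$ bits.\qed

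\subsection{Proof of Lemma~\ref{lem:insert}}

Apply Lemma~\ref{lem:ibp} with $S=I$ to the matrices $XU_a$ and $U_bY$. Stamps do not depend on $W$, so only blocks are differentiated. Expanding with~\eqref{eq:deriv}, the right side of~\eqref{eq:ibp} becomes a sum of at most $\ell$ terms $\val(X'\cC_I(R)Y')$, where $R$ is the product that lies between the two copies of $\dil{E_{pq}}$. There are three cases.
\begin{itemize}
\item The derivative falls on a block of $X$ or $Y$. Then $R$ contains a stamp. This stamp is independent of the other factors of $R$, because the levels are distinct. So~\eqref{eq:cross} applies.
\item The derivative falls on $U_a$ or $U_b$, and $R=U_j$ with $j\ge1$. Then~\eqref{eq:trace} applies.
\item The derivative falls on $U_a$ or $U_b$, and $R=I$. These terms are $\val(XU_{a-1}U_bY)$ and $\val(XU_aU_{b-1}Y)$.
\end{itemize}
In the first two cases, Cauchy--Schwarz and~\eqref{eq:holder} bound the term by $\exp(C\log^2B)/\sqrt d$. Since $M\ge d$, we conclude that
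\[
X\big(U_aHU_b-U_{a-1}U_b-U_aU_{b-1}\big)Y\ \approx\ \sum_{t=1}^TXU_a\Gamma_{t,i}U_bY .
\]
The matrix in parentheses equals $U_{a+1}U_b-U_aU_{b-1}=U_{a+b+1}$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

Let $i$ be an unused level, and abbreviate $X_0=X\Gamma_{t,i'}$ and $Y_0=\Gamma_{t,i''}Y$. Let $J$ and $V_j$ be as in Lemma~\ref{lem:decay} with $P=P_t$. Take $S=I-P_t$ and $Q=\diag(S,I)$. Then $H=\dil{P_tW}+QHQ$ and $\cC_S(I)=I-J$. For $b\ge0$ define
\[
R_b:=QHQ\,U_b-(I-J)U_{b-1}.
\]
By~\eqref{eq:cheb} we have $U_{b+1}=\dil{P_tW}U_b-JU_{b-1}+R_b$. Solving this linear recurrence gives
\begin{equation}\label{eq:duhamel}
U_s=V_s+\sum_{a+b=s-1}V_aR_b .
\end{equation}
We claim that $X_0V_aR_bY_0\approx0$ for each term of the sum.

Apply Lemma~\ref{lem:ibp} to the matrices $X_0V_a$ and $U_bY_0$. Since $P_tE_{pq}=0$, we have $\partial_{pq}V_a=0$. A derivative that falls on a block of $X_0$ or $Y_0$ produces a contraction containing $\Gamma_{t,i'}$ or $\Gamma_{t,i''}$, to which~\eqref{eq:cross} applies. A derivative that falls on $U_b$ produces $\sum_{j+k=b-1}\cC_S(U_j)U_k$, where~\eqref{eq:trace} applies to all terms with $j\ge1$. The term $j=0$ is $(I-J)U_{b-1}$. Using Cauchy--Schwarz and~\eqref{eq:holder} as before, we obtain
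\[
X_0V_aR_bY_0\ \approx\ \sum_{k=1}^TX\,\Gamma_{t,i'}\,V_aQ\,\Gamma_{k,i}\,QU_b\,\Gamma_{t,i''}\,Y .
\]
The term $k=t$ vanishes because $SP_t=0$. For $k<t$, Lemma~\ref{lem:causal} applies to the pair $(\Gamma_{k,i},\Gamma_{t,i''})$. For $k>t$, it applies to the pair $(\Gamma_{t,i'},\Gamma_{k,i})$. Together with~\eqref{eq:holder} and $T\le B$, this proves the claim.

Since $s\le B$, equation~\eqref{eq:duhamel} now gives $X_0U_sY_0\approx X_0V_sY_0$. Finally, Lemma~\ref{lem:decay} and~\eqref{eq:holder} show that $|\val(X_0V_sY_0)|\le\exp(C\log^2B)2^{-s}$.\qed

\subsection{Proof of Lemma~\ref{lem:boost}}

By letting the learner ignore samples, round $N$ up to a positive multiple of $n$. This adds at most $d$ samples. Except with probability $2e^{-d/2}$ we have $\norm W\le3$ and $\norm{w^*}\le2$. In that case $\kappa^{-1}I\preceq\Sigma/10\preceq I$.

The new learner works in stages $k=0,\ldots,k_{\max}$, where $k_{\max}=\lceil2\log_2\kappa\rceil$. Let $\delta_k=2^{1-k}$ and $w^0=0$. At stage $k$ it has an estimate $w^k$, and it converts each sample $(a,b)$ into
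\[
\Big(\frac a{\sqrt{10}},\ \frac{b-a^\top w^k}{\sqrt{10}\,\delta_k}+\zeta\Big).
\]
Here $\zeta$ is fresh Gaussian noise that brings the total noise level to $\nu$. This is possible because $\delta_k\ge\kappa^{-2}$. If $\norm{w^k-w^*}\le\delta_k$, the converted samples come from a $(\kappa,\nu)$ problem with solution $x^*=(w^*-w^k)/\delta_k$.

Run the given learner $m=\lceil C\log\kappa\rceil$ times, on fresh samples and with fresh seeds. Project each output onto the unit ball and round it to a fixed $1/20$-net of that ball, which takes $O(d)$ bits. Each of these candidates is within $3/20$ of $x^*$ with probability at least $2/3$, independently. By Hoeffding's inequality this holds for more than half of them, except with probability $e^{-m/18}$.

Pick a candidate $x$ that is within $3/10$ of more than half of the candidates, or any candidate if there is none. Set $w^{k+1}=w^k+\delta_kx$. On the event just described such a candidate exists, and it satisfies $\norm{x-x^*}\le9/20$. Hence $\norm{w^{k+1}-w^*}\le\delta_{k+1}$.

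The output $\hat w$ is the projection of the last estimate onto the ball of radius $2$. It satisfies $\norm{\hat w-w^*}\le\kappa^{-2}$ except with probability $\kappa^{-8}$. As $\norm{\hat w-w^*}\le2+\norm{w^*}$ always holds, Cauchy--Schwarz gives $\E\norm{\hat w-w^*}^2\le C\kappa^{-4}$. There are $O(\log^2\kappa)$ runs in total. Besides the $M$ qubits, we store the chosen candidates of past stages and the candidates of the current stage, which takes $O(d\log\kappa)$ bits.\qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

The seed consists of $w^*$ and, for each $t$, of matrices $G_t,Y_t,Y_t'\in\R^{n\times d}$ and a vector $\xi_t\in\R^n$, all with independent $\cN(0,1)$ entries. Let $P_t$ be the projection onto the row space of $G_t$. Let $\mathcal B$ be the event that $\norm{G_t}>3\sqrt d$ for some $t$. It has probability at most $Te^{-d/2}$.

Outside $\mathcal B$ we have $\tau^2G_tG_t^\top/d\preceq(9\sigma^2/25)I$, and we define the features of batch $t$ to be the rows of
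\[
A_t=G_tP_t(W+\tau\Xi_t)+\Big(\frac{\sigma^2}2I-\frac{\tau^2}dG_tG_t^\top\Big)^{1/2}Y_t'+\frac\sigma{\sqrt2}Y_t .
\]
On $\mathcal B$ we set $A_t=G_tW+(\sigma/\sqrt2)(Y_t'+Y_t)$. The labels are $A_tw^*+\nu_0\xi_t$.

In both cases, conditionally on $W$, $w^*$ and all the $G_t,Y_t,\xi_t$, the matrices $A_t-G_tW-(\sigma/\sqrt2)Y_t$ have independent $\cN(0,\sigma^2/2)$ entries. Given $W$, the rows of the $A_t$ are therefore independent $\cN(0,\Sigma)$ vectors. This proves the first claim.

Stack the batches into $A,Y\in\R^{Tn\times d}$ and $\xi\in\R^{Tn}$, and let $b=Aw^*+\nu_0\xi$. Define
\[
u:=\frac{\sqrt2\,Y^\top\xi}{\sigma\nu_0d}.
\]
This vector is independent of the $G_t$, and $\E\norm u^2=2Tn/(\sigma^2\nu_0^2d)\le2T/(\sigma\nu_0)^2$.

Given $(W,A)$, the vectors $w^*-A^\top\xi/(\nu_0d)$ and $b$ are centered, jointly Gaussian and uncorrelated. Hence
\[
\E[w^*\mid W,A,b]=\frac{\E[A^\top\xi\mid W,A,b]}{\nu_0d}.
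\]
Given $W$, the pair $(A,Y)$ is jointly Gaussian and independent of $(w^*,\xi)$. Hence $\E[Y\mid W,A,w^*,\xi]=(\sigma/\sqrt2)A\Sigma^{-1}$, and so $\E[\Sigma u\mid W,A,w^*,\xi]=A^\top\xi/(\nu_0d)$. Combining the two identities gives
\[
\E[w^*\mid W,A,b]=\E[\Sigma u\mid W,A,b].
\]
Finally, the conditional law of $\hat w$ given all of the variables above depends only on $(A,b)$. This yields~\eqref{eq:source}.\qed

\end{document}
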